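# Distributed optimization on unbalanced graphs: a short convergence proof

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed optimization problem, $N$ agents exchange information with their neighbors in order to solve

$$\min_{\omega\in\mathbb R^n} f(\omega),\qquad f(\omega)=\sum_{i=1}^N f_i(\omega),\tag{1}$$

where the cost $f_i$ is known only to agent $i$.

Gharesifard and Cortés [1] treat (1) on weight-balanced digraphs with a flow in which the agents transmit both their estimates and their auxiliary states. A dissipativity analysis of such a flow on unbalanced digraphs appears in [2]. Kia, Cortés and Martínez [3] give an algorithm that transmits only the estimates. For smooth, strongly convex costs on strongly connected balanced digraphs, they prove exponential convergence under a gain inequality that involves the smallest convexity constant. The passivity analysis in [4] also uses the convexity constants and requires twice differentiable costs.

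Li and Ding [5, Theorem 1] adapt the algorithm of [3] to unbalanced digraphs and prove asymptotic convergence under gain conditions free of the convexity constants. Their proof uses a Lyapunov function with a free parameter, cocoercivity of the gradient, three completed squares, a simultaneous diagonalization and LaSalle's principle. The closely related proof in [3] uses a free parameter, an orthogonal change of basis, cocoercivity and a completed square in three vectors.

This letter gives a shorter proof of the theorem of Li and Ding under the same assumptions: strongly convex costs with globally Lipschitz gradients, a strongly connected digraph, and auxiliary states that initially sum to zero. We write the auxiliary error as the weighted Laplacian of a new variable. The proportional and integral feedback then merge into one term, and the Lyapunov derivative needs one estimate for the graph and one for the costs. None of the devices listed above is required, apart from the expansion of a single square. The argument also gives exponential convergence on a larger set of gains.

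The ingredients have precedents. The new variable is a continuous-time counterpart of the running sum of iterates in the analysis of DEXTRA [6]. An inverse Laplacian occurs in the Lyapunov functions that [3] uses for undirected graphs, and quadratic functions of a combination of primal and auxiliary states occur in [1–3, 5]. Lemma 1 is the standard three-point inequality of smooth convex optimization. Our contribution is to combine these so that the cross terms in the Lyapunov derivative need no separate estimates.

***Methodology.*** Let $\mathcal G$ be a digraph on $N\ge2$ agents with weights $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ receives from agent $j$. Its Laplacian $\mathcal L$ has diagonal entries $\sum_j a_{ij}$ and off-diagonal entries $-a_{ij}$.

**Assumption 1.** Every $f_i$ is differentiable and strongly convex, and $\nabla f_i$ is $K_i$-Lipschitz on $\mathbb R^n$.

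For $x=(x_1,\dots,x_N)\in\mathbb R^{Nn}$, put $\tilde f(x)=\sum_i f_i(x_i)$. Let $\bar K=\max_iK_i$, and let $m>0$ be a common strong convexity constant of the $f_i$. For all $x,u\in\mathbb R^{Nn}$,

$$\frac m2\|u\|^2\le \tilde f(x+u)-\tilde f(x)-\nabla\tilde f(x)^{\mathrm T}u\le\frac{\bar K}2\|u\|^2.\tag{2}$$

The lower bound is the definition of strong convexity. The upper bound follows by integrating the Lipschitz estimate along the segment from $x$ to $x+u$.

**Assumption 2.** The digraph $\mathcal G$ is strongly connected.

By the Perron–Frobenius theorem, there is a vector $\xi$ with positive entries summing to one such that $\xi^{\mathrm T}\mathcal L=0$. Put $\Xi=\operatorname{diag}(\xi)$ and $\bar{\mathcal L}=\Xi\mathcal L+\mathcal L^{\mathrm T}\Xi$. The rows and columns of $\Xi\mathcal L$ sum to zero, so $\bar{\mathcal L}$ is the Laplacian of the connected undirected graph with weights $\xi_ia_{ij}+\xi_ja_{ji}$. It is therefore positive semidefinite, with kernel spanned by $1_N$. Denote its smallest positive eigenvalue by $\lambda_2$.

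For gains $\alpha,\beta,\gamma>0$, the algorithm of [5] reads

$$\dot x=-\gamma\nabla\tilde f(x)-Mx-v,\qquad \dot v=\beta Mx,\tag{3}$$

where $M=\alpha(\Xi\mathcal L\otimes I_n)$. The right-hand side is globally Lipschitz, so solutions exist for all $t\ge0$.

Let $\Pi$ be the orthogonal projection onto $S=\{u\in\mathbb R^{Nn}:\sum_iu_i=0\}$, and put $c=\alpha\lambda_2/2$. The properties of $\Xi\mathcal L$ and $\bar{\mathcal L}$ just noted give

$$M=\Pi M=M\Pi,\qquad u^{\mathrm T}Mu\ge c\|\Pi u\|^2\quad\text{for all }u.\tag{4}$$

In particular, $M$ maps $S$ into itself injectively, and hence bijectively.

Let $\omega^\star$ be the unique solution of (1), and set $x^\star=1_N\otimes\omega^\star$ and $v^\star=-\gamma\nabla\tilde f(x^\star)$. Thus $x^\star$ minimizes $\tilde f$ under the consensus constraint $(\mathcal L\otimes I_n)x=0$. We have $Mx^\star=0$, and $v^\star\in S$ because $\nabla f(\omega^\star)=0$.

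**Lemma 1.** Let Assumption 1 hold. For all $\rho,y\in\mathbb R^{Nn}$, the vector $h=\nabla\tilde f(x^\star+\rho)-\nabla\tilde f(x^\star)$ satisfies

$$h^{\mathrm T}(\rho+y)\ge\frac m2\|\rho\|^2-\frac{\bar K}2\|y\|^2 .$$

*Proof.* The function $F(u)=\tilde f(x^\star+u)-\nabla\tilde f(x^\star)^{\mathrm T}u$ obeys the bounds (2), is minimal at $0$, and has gradient $h$ at $\rho$. Hence

$$F(\rho)-h^{\mathrm T}\rho+\frac m2\|\rho\|^2\le F(0)\le F(\rho+y)\le F(\rho)+h^{\mathrm T}y+\frac{\bar K}2\|y\|^2.\qquad\square$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\alpha,\beta,\gamma>0$ satisfy

$$\alpha\lambda_2\ge2\beta,\qquad \alpha\lambda_2>\gamma\bar K.\tag{5}$$

Then every solution of (3) with $\sum_iv_i(0)=0$ converges exponentially to $(x^\star,v^\star)$. In particular, this conclusion holds under the gain conditions of [5, Theorem 1], namely that for some $\delta>0$,

$$(\delta+1)\gamma\beta>2\gamma^2\bar K,\qquad(2\delta+1)\lambda_2\alpha\beta>\frac{17}2(\delta+1)^2\beta^2.\tag{6}$$

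*Proof.* Since $v(0)$, $v^\star$ and $\dot v$ lie in $S$, there is a unique $y(t)\in S$ with

$$v-v^\star=My.$$

Put $\rho=x-x^\star$. Then $M\dot y=\beta M\Pi\rho$, and $M$ is injective on $S$. With $h$ as in Lemma 1, system (3) becomes

$$\dot\rho=-\gamma h-M(\rho+y),\qquad\dot y=\beta\Pi\rho.$$

By (5) we have $c\ge\beta$, so

$$V=\frac12\|\rho+y\|^2+\Big(\frac c\beta-\frac12\Big)\|y\|^2$$

is a positive definite quadratic form in $(\rho,y)$. Its derivative is

$$\dot V=-\gamma h^{\mathrm T}(\rho+y)-(\rho+y)^{\mathrm T}M(\rho+y)+\beta\|\Pi\rho\|^2+2c\,y^{\mathrm T}\Pi\rho.\tag{7}$$

From (4), $\Pi y=y$ and $c\ge\beta$, we obtain

$$(\rho+y)^{\mathrm T}M(\rho+y)\ge c\|\Pi\rho+y\|^2\ge\beta\|\Pi\rho\|^2+2c\,y^{\mathrm T}\Pi\rho+c\|y\|^2 .$$

This cancels the last two terms of (7), and Lemma 1 gives

$$\dot V\le-\gamma h^{\mathrm T}(\rho+y)-c\|y\|^2\le-\frac{\gamma m}2\|\rho\|^2-\frac{\alpha\lambda_2-\gamma\bar K}2\|y\|^2.\tag{8}$$

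The right-hand side is negative definite by (5), so $\dot V\le-\kappa V$ for some $\kappa>0$. Thus $\rho$, $y$ and $v-v^\star=My$ decay exponentially.

Finally, since $2\delta+1<2(\delta+1)$, conditions (6) yield

$$\alpha\lambda_2>\frac{17}4(\delta+1)\beta>\frac{17}4\max\{\beta,\,2\gamma\bar K\},$$

which implies (5). $\square$

For any $\beta$ and $\gamma$, condition (5) holds once $\alpha$ is large enough, and checking it requires no knowledge of $m$. The last display shows that the threshold for $\alpha$ in (5) is less than half of the one in (6). The constant $m$ affects only the rate. Indeed, (8) and the bounds $\frac14\|\rho\|^2\le V\le\|\rho\|^2+(\frac c\beta+\frac12)\|y\|^2$ give

$$\|x(t)-x^\star\|^2\le4V(0)\,\mathrm e^{-\kappa t},\qquad\kappa=\min\Big\{\frac{\gamma m}2,\ \frac{\beta(\alpha\lambda_2-\gamma\bar K)}{\alpha\lambda_2+\beta}\Big\}.$$

***Example validation.*** Two analytic examples, on which the proof does not depend, show that neither inequality in (5) can be omitted. The first follows the eigenvalue method of [1, Lemma 5.1]. Loss of convergence for unsuitable gains in algorithms of this type is also discussed in [4].

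Take the directed ring with $N\ge3$ and unit weights, in which agent $j$ receives from agent $j+1$ modulo $N$. Here $\Xi=I_N/N$ and $\lambda_2=\frac2N(1-\cos\frac{2\pi}N)$. With $\zeta=\mathrm e^{2\pi\mathrm i/N}$, the vector $(\zeta^j)_j$ has zero sum and is an eigenvector of $\alpha\Xi\mathcal L$ with eigenvalue

$$\mu=\frac\alpha N(1-\zeta)=c-\mathrm ib,\qquad b=c\cot\frac\pi N>0.$$

**Example 1** (the factor 2 in (5) cannot be lowered uniformly over graphs). Fix $0<c<1$ and $0<\varepsilon<\min\{2c,1-c\}$. Let $n=1$, $f_j(\omega)=\varepsilon\omega^2/2$, $\beta=\gamma=1$ and $\alpha=2c/\lambda_2$. Then $\alpha\lambda_2=2c\beta$, and the second inequality in (5) holds with $\bar K=\varepsilon$.

The functions $x_j=\mathrm e^{st}\zeta^j$ and $v_j=\mu x_j/s$ solve (3) whenever

$$s^2+(\varepsilon+\mu)s+\mu=0.$$

The roots, ordered so that $|s_1|\le|s_2|$, satisfy $s_1+s_2=-\varepsilon-\mu$ and $(s_1+1)(s_2+1)=1-\varepsilon$. As $N\to\infty$ we have $|\mu|\to\infty$. Therefore $|s_2|\to\infty$, $s_1\to-1$ and $\operatorname{Re}s_2\to1-c-\varepsilon>0$. For large $N$, taking $s=s_2$ and passing to real parts gives an unbounded solution with $\sum_jv_j=0$.

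**Example 2** (some restriction involving the costs is necessary). Fix any $N\ge3$ and any positive gains. Let $n=4$, identify $\mathbb R^4$ with $\mathbb C^2$, and write ${}^{\mathrm H}$ for the conjugate transpose. Choose $\theta>0$ so small that $X=b\beta/\theta-c$ and $Y=b+c\beta/\theta-\theta$ are positive. Note that $X+\mathrm iY=-\mathrm i\theta-\mu-\beta\mu/(\mathrm i\theta)$. Put

$$p=\sqrt{Y/\theta},\qquad u_j=(p,\ \zeta^j)^{\mathrm T},\qquad g_j=\big(-\mathrm i\theta p,\ (X+\mathrm iY)\zeta^j\big)^{\mathrm T}.$$

Then $u_j^{\mathrm H}g_j=X>0$. Consequently the matrix

$$H_j=I_2-\frac{u_ju_j^{\mathrm H}}{\|u_j\|^2}+\frac{g_jg_j^{\mathrm H}}X,$$

which is the familiar BFGS update of the identity, is Hermitian positive definite and satisfies $H_ju_j=g_j$. The costs $f_j(\omega)=\omega^{\mathrm H}H_j\omega/(2\gamma)$ therefore meet Assumption 1. Substitution shows that

$$x_j=\mathrm e^{\mathrm i\theta t}u_j,\qquad v_j=\mathrm e^{\mathrm i\theta t}\Big(0,\ \frac{\beta\mu\zeta^j}{\mathrm i\theta}\Big)^{\mathrm T}$$

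is a nonconstant periodic solution of (3) with $\sum_jv_j=0$. So the second inequality in (5) cannot be dropped. We do not claim that its constant is optimal.

***Conclusion.*** After the substitution $v-v^\star=My$, the theorem of Li and Ding follows from the spectral gap of the graph and the two quadratic bounds on the costs. For strongly convex costs with globally Lipschitz gradients on a fixed strongly connected digraph, and auxiliary states with zero initial sum, convergence is exponential whenever $\alpha\lambda_2\ge2\beta$ and $\alpha\lambda_2>\gamma\bar K$.
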